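\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathcal P_1}
\newcommand{\WW}{\mathcal W_1}
\newcommand{\U}{\mathcal U}
\newcommand{\XX}{\mathcal X}
\newcommand{\DD}{\mathcal D}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Mean-Field Sparse Optimal Control without Characteristics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Fornasier, Piccoli and Rossi on the $\Gamma$-convergence, as $N\to\infty$, of sparse optimal control problems for $m$ leaders and $N$ followers to a problem constrained by ODEs coupled with a Vlasov-type equation. The hypotheses are theirs: a locally Lipschitz kernel of at most linear growth, a continuous running cost, a compact set of control values, and initial data supported in a fixed ball. An arbitrary weak solution is compared with a particle solution through one explicit test function, a smoothed minimum of cones attached to the followers. The resulting inequality yields existence, uniqueness, the mean-field limit and the $\Gamma$-limit, and shows that the cost functionals also converge uniformly. No flow map, transport plan, or uniqueness theorem for the continuity equation is used. For a convex set of control values, existence and subsequential convergence of optimal controls follow. Without convexity, optimal controls may fail to exist.
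\end{abstract}

\noindent{\bf Keywords:} Leader-follower dynamics, sparse optimal control, mean-field limit, $\Gamma$-convergence, Wasserstein stability.

\tableofcontents

\section{Introduction}

Many models of collective motion describe agents with positions and velocities in $\R^d$, each accelerated by an average of pairwise forces given by a kernel $H\colon\R^{2d}\to\R^d$. The alignment model of Cucker and Smale \cite{CS}, with $H(x,v)=-a(|x|)v$, is the standard example. To steer such a group by acting on few of its members, Fornasier, Piccoli and Rossi \cite{FPR} split it into $m$ controlled \emph{leaders} $(y_k,w_k)$ and $N$ uncontrolled \emph{followers} $(x_i,v_i)$, evolving on $[0,T]$ by
\begin{equation}\label{ode}
\begin{cases}
\dot y_k=w_k,\quad \dot w_k=H\star(\mu_N+\nu)(y_k,w_k)+u_k, & k=1,\dots,m,\\
\dot x_i=v_i,\quad\ \ \dot v_i=H\star(\mu_N+\nu)(x_i,v_i), & i=1,\dots,N,
\end{cases}
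\end{equation}
where
\[
\mu_N=\frac1N\sum_{i=1}^N\delta_{(x_i,v_i)},\qquad \nu=\frac1m\sum_{k=1}^m\delta_{(y_k,w_k)}.
\]
The control $u=(u_1,\dots,u_m)$ ranges over $X=L^1([0,T],\U)$, for a nonempty compact set $\U\subset(\R^d)^m$. Its cost is
\begin{equation}\label{FN}
F_N(u)=\int_0^T\Big\{L(y(t),w(t),\mu_N(t))+\frac1m\sum_{k=1}^m|u_k(t)|\Big\}\,dt .
\end{equation}
Here $L$ expresses the goal of the intervention, and the second term favors \emph{sparse} controls, as in \cite{CFPT}.

For large $N$ one would like to replace the followers by a probability distribution $\mu$. This leads to the system
\begin{equation}\label{pde}
\begin{cases}
\dot y_k=w_k,\quad \dot w_k=H\star(\mu+\nu)(y_k,w_k)+u_k, \qquad k=1,\dots,m,\\
\partial_t\mu+v\cdot\nabla_x\mu+\nabla_v\cdot\big[(H\star(\mu+\nu))\,\mu\big]=0,
\end{cases}
\end{equation}
and to the cost
\begin{equation}\label{F}
F(u)=\int_0^T\Big\{L(y(t),w(t),\mu(t))+\frac1m\sum_{k=1}^m|u_k(t)|\Big\}\,dt .
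\end{equation}
The main theorem of \cite{FPR}, which builds on the treatment of feedback controls in \cite{FS}, justifies the replacement. Suppose that $H$ is locally Lipschitz with at most linear growth, that $L$ is continuous, and that the initial measures of the followers are supported in a fixed ball and converge in the Wasserstein distance $\WW$. Then $F_N$ $\Gamma$-converges to $F$ in the weak topology of $X$ \cite[Theorem 5.3]{FPR}. Our purpose is to give a simpler proof of this result, including the well-posedness of \eqref{pde} and the mean-field limit \cite[Theorem 3.3]{FPR}, which contain nearly all of the difficulty.

\medskip

The original argument starts from the fact, quoted from \cite[Section 8.1]{AGS}, that every weak solution is transported by its characteristic flow. It obtains uniqueness from five lemmas on flows, convolutions and push-forwards, extracts a limit of the particle solutions by the Ascoli--Arzel\`a theorem, identifies it, and uses uniqueness to return to the whole sequence. The recent work of Sartor, D\"orfler and Lanzetti \cite[Theorems 2.2 and 2.4, Proposition 5.3]{SDL} takes the same route for more general fields. A quicker route, going back to Braun and Hepp \cite{BH} and Dobrushin \cite{Do}, see also \cite{Go}, regards particle solutions as special solutions of the limit equation and proves continuous dependence on the data. Burger, Pinnau, Totzeck and Tse \cite[Lemma 2.8 and Remark 2.9]{BPTT} do so jointly in the datum and the control, in a model where the leaders' trajectories are themselves the controls; they take well-posedness from the literature. One can also solve for all trajectories at once in a function space, as in \cite{CDFM,CLOS}. The comparison of two flows is short in these approaches. To apply it to the weak solutions of \eqref{pde}, however, one must also construct the flow and prove that every weak solution follows it. The latter step is a separate theorem on the linear continuity equation.

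We keep Dobrushin's plan and remove the flow from it. It is enough to compare a weak solution $\mu$ with a \emph{particle} solution, with followers $\xi_i=(x_i,v_i)$, and in that case a suitable test function can be written down. To estimate $\int\varphi\,d(\mu(\tau)-\mu_N(\tau))$ for a $1$-Lipschitz function $\varphi$, we test the equation for $\mu$ with a smoothed version of
\begin{equation}\label{cones}
(t,\xi)\longmapsto\min_{1\le i\le N}\Big\{\varphi(\xi_i(\tau))+e^{\ell(\tau-t)}\,|\xi-\xi_i(t)|\Big\},
\end{equation}
where $\ell$ is a Lipschitz constant of the velocity field. Each cone travels with a follower and flattens fast enough to make up for the spreading of mass around it. One differentiation and Gronwall's lemma then give the comparison, Proposition \ref{p:key}, and everything else is read off from it. Particle solutions form a Cauchy sequence, so \eqref{pde} has a solution. Every solution is their limit, so there is only one. The controls enter through their primitives alone, so their weak convergence suffices (Theorem \ref{t:mf}). The $\Gamma$-limit follows, together with the uniform convergence of $F_N$ to $F$ (Theorem \ref{t:gamma}).

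The ingredients have precedents. Formula \eqref{cones} has the form of McShane's Lipschitz extension \cite{McS}, and our smoothing is the soft minimum familiar from semi-discrete entropic transport \cite[Chapter 5]{PC}. Time-dependent inf-convolutions were used to bound Wasserstein distances by Kuwada \cite{Ku}. Closest in method is the work of Natile, Peletier and Savar\'e \cite{NPS}, who estimate transport costs between distributional solutions by duality, regularizing the drift and solving the backward equation. Measuring an additive forcing by the uniform norm of its primitive is standard, see for instance \cite{CDFM}. Our contribution is the observation that against a particle solution no backward equation has to be solved, because \eqref{cones} already satisfies the required inequality. We are not aware of an earlier use of this shortcut.

The $\Gamma$-convergence theorem is proved for every nonempty compact $\U$, as in \cite{FPR}. For the existence of optimal controls we assume that $\U$ is also convex. This hypothesis is not written in \cite[Theorem 4.1 and Corollary 5.4]{FPR}, but Remark \ref{r:convex} shows that it cannot simply be omitted.

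\medskip

Section 2 confines the solutions of \eqref{ode} to a ball independent of $N$. Section 3 contains the comparison estimate and its consequences for \eqref{pde}. Section 4 treats the minimization of $F_N$, and Section 5 the $\Gamma$-limit. The textbook facts that we use are stated in the Appendix as (A1)--(A3). No result of \cite{FPR} is assumed.

\section{The dynamics with finitely many followers}

Throughout the paper the kernel satisfies the following condition.
\begin{itemize}
\item[(H)] The map $H\colon\R^{2d}\to\R^d$ is locally Lipschitz, and $|H(\xi)|\le C(1+|\xi|)$ for some $C>0$ and all $\xi\in\R^{2d}$.
\end{itemize}
We fix $U>0$ such that $|u_k|\le U$ for all $u\in\U$ and all $k$. We write $B_r$ for the closed Euclidean ball of radius $r$ about the origin of $\R^{2d}$, and $\langle\varphi,\mu\rangle=\int\varphi\,d\mu$. On the set $\PP(\R^{2d})$ of probability measures with finite first moment we use the distance
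\[
\WW(\mu,\mu')=\sup\big\{\langle\varphi,\mu-\mu'\rangle:\ \varphi\colon\R^{2d}\to\R\text{ is $1$-Lipschitz}\big\}.
\]
A \emph{state} is a pair $\zeta=(\eta,\mu)\in\XX=(\R^{2d})^m\times\PP(\R^{2d})$, where $\eta_k=(y_k,w_k)$ is the $k$-th leader. The distance
\[
\DD(\zeta,\zeta')=\frac1m\sum_{k=1}^m|\eta_k-\eta_k'|+\WW(\mu,\mu')
\]
is within a factor $\sqrt2$ of the one in \cite{FPR}. The states whose leaders lie in $B_r$ and whose measure is supported in $B_r$ form a set $\XX_r$, which is compact by (A2). Each state generates the field
\[
b[\zeta](\xi)=\Big(v,\ H\star\mu(\xi)+\frac1m\sum_{k=1}^mH(\xi-\eta_k)\Big),\qquad \xi=(x,v)\in\R^{2d}.
\]
With $\xi_i=(x_i,v_i)$ and $\zeta=(\eta,\mu_N)$, system \eqref{ode} becomes
\begin{equation}\label{ode2}
\dot\eta_k=b[\zeta](\eta_k)+(0,u_k),\qquad \dot\xi_i=b[\zeta](\xi_i).
\end{equation}
Its solutions are understood in the sense of Carath\'eodory: they are absolutely continuous and satisfy the equations almost everywhere.

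\begin{lemma}\label{l:field}
Let $\lambda$ be the Lipschitz constant of $H$ on $B_{2r}$, and put $\ell=\ell(r)=1+2\lambda$. For $\zeta,\zeta'\in\XX_r$ and $\xi,\xi'\in B_r$,
\begin{align}
|b[\zeta](\xi)|&\le 2C+(1+4C)r,\label{growth}\\
|b[\zeta](\xi)-b[\zeta'](\xi')|&\le\ell\,\big(|\xi-\xi'|+\DD(\zeta,\zeta')\big).\label{lip}
\end{align}
\end{lemma}

\begin{proof}
Only values of $H$ on $B_{2r}$ occur. This gives \eqref{growth} and shows that $b[\zeta']$ is $\ell$-Lipschitz on $B_r$. If $e$ is a unit vector and $P$ is the nearest-point projection onto $B_r$, then $z\mapsto e\cdot H(\xi-Pz)$ is $\lambda$-Lipschitz on $\R^{2d}$. Hence $|H\star(\mu-\mu')(\xi)|\le\lambda\WW(\mu,\mu')$. Adding the leaders' terms, we get $|b[\zeta](\xi)-b[\zeta'](\xi)|\le\lambda\DD(\zeta,\zeta')$, and \eqref{lip} follows.
\end{proof}

\begin{proposition}\label{p:ode}
Let $u\in X$, and let all $m+N$ agents start in $B_R$. Then \eqref{ode} has a unique solution on $[0,T]$. The followers' trajectories are of class $C^1$, and all agents remain in $B_{R_T}$, where $R_T=\big(R+(2C+U)T\big)e^{(1+4C)T}$.
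\end{proposition}

\begin{proof}
In the unknowns $\eta_k(t)-\int_0^t(0,u_k)\,ds$ and $\xi_i(t)$, the right-hand side of \eqref{ode2} is continuous, and locally Lipschitz in the unknowns uniformly in $t$. By (A1) this system has a unique maximal solution, which is $C^1$. By \eqref{growth}, the largest $M(t)$ of the numbers $|\eta_k(t)|$, $|\xi_i(t)|$ satisfies
\[
M(t)\le R+(2C+U)T+(1+4C)\int_0^tM(s)\,ds .
\]
Gronwall's lemma gives $M\le R_T$, so the solution is defined on all of $[0,T]$.
\end{proof}

\section{The ODE-PDE system and the mean-field limit}

\begin{definition}\label{d:sol}
A \emph{solution} of \eqref{pde} with control $u\in X$ is a continuous curve $\zeta=(\eta,\mu)\colon[0,T]\to\XX_r$, for some $r>0$, such that
\begin{align}
\eta_k(t)&=\eta_k(0)+\int_0^t\big\{b[\zeta(s)](\eta_k(s))+(0,u_k(s))\big\}\,ds,\label{lead}\\
\langle\phi,\mu(t)\rangle&=\langle\phi,\mu(0)\rangle+\int_0^t\big\langle b[\zeta(s)]\cdot\nabla\phi,\mu(s)\big\rangle\,ds\label{weak}
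\end{align}
for all $t\in[0,T]$, $k=1,\dots,m$ and $\phi\in C_c^\infty(\R^{2d})$.
\end{definition}

This is \cite[Definition 3.1]{FPR} in integrated form, and the sign of the divergence in \eqref{pde} is the one dictated by that definition. Since the supports lie in $B_r$, identity \eqref{weak} holds for every $\phi\in C^\infty(\R^{2d})$. Moreover, if $\psi\in C^1([0,T]\times\R^{2d})$ is smooth in $\xi$ for each $t$, then
\begin{equation}\label{chain}
\frac{d}{dt}\langle\psi(t,\cdot),\mu(t)\rangle=\big\langle\partial_t\psi+b[\zeta(t)]\cdot\nabla\psi,\ \mu(t)\big\rangle .
\end{equation}
Indeed, the function $(s,t)\mapsto\langle\psi(s,\cdot),\mu(t)\rangle$ has the partial derivatives $\langle\partial_s\psi(s,\cdot),\mu(t)\rangle$ and $\langle b[\zeta(t)]\cdot\nabla\psi(s,\cdot),\mu(t)\rangle$. Both are continuous by \eqref{lip} and (A2), so the chain rule applies along $s=t$.

Differentiating $\frac1N\sum_i\phi(\xi_i(t))$ shows that the curve $(\eta,\mu_N)$ produced by \eqref{ode} is a solution in this sense. We call it a \emph{particle solution}. Controls will be compared in the norm
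\[
\|u\|_*=\frac1m\sum_{k=1}^m\ \max_{0\le t\le T}\Big|\int_0^tu_k(s)\,ds\Big| .
\]
For controls in $X$,
\begin{equation}\label{prim}
u_n\rightharpoonup u\ \text{ in }L^1\qquad\Longrightarrow\qquad\|u_n-u\|_*\to0,
\end{equation}
because the primitives converge pointwise and are equi-Lipschitz, hence converge uniformly.

The next estimate is the heart of the proof.

\begin{proposition}\label{p:key}
Let $\zeta=(\eta,\mu)$ be any solution with control $u$, and let $\zeta'=(\eta',\mu')$ be a particle solution with control $u'$. If both take values in $\XX_r$ and $\ell=\ell(r)$, then
\[
\DD(\zeta(t),\zeta'(t))\le e^{4\ell t}\big(\DD(\zeta(0),\zeta'(0))+\|u-u'\|_*\big)\qquad\text{for all }t\in[0,T].
\]
\end{proposition}

\begin{proof}
Write $D(t)=\DD(\zeta(t),\zeta'(t))$, and let $\xi_1,\dots,\xi_N$ be the followers of $\zeta'$. Fix $\tau\in[0,T]$, a $1$-Lipschitz function $\varphi$, and $\eps>0$. Define the following functions of $(t,\xi)$:
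\[
\rho_i=\sqrt{\eps^2+|\xi-\xi_i(t)|^2},\qquad
g_i=\varphi(\xi_i(\tau))+e^{\ell(\tau-t)}\rho_i,\qquad
\psi=-\eps\log\Big(\frac1N\sum_{i=1}^Ne^{-g_i/\eps}\Big).
\]
They are $C^1$, and smooth in $\xi$. We have $\min_ig_i\le\psi\le\min_ig_i+\eps\log N$, and $g_i(\tau,\cdot)\ge\varphi$ because $\varphi$ is $1$-Lipschitz. Therefore
\begin{equation}\label{ends}
\psi(\tau,\cdot)\ge\varphi,\qquad \psi(0,\xi_i(0))\le\varphi(\xi_i(\tau))+\eps\,(e^{\ell\tau}+\log N).
\end{equation}
Since $|\xi-\xi_i|\le\rho_i$, we have $|\nabla g_i|\le e^{\ell(\tau-t)}$ everywhere, and for $\xi\in B_r$ inequality \eqref{lip} gives
\[
\partial_tg_i+b[\zeta]\cdot\nabla g_i
=e^{\ell(\tau-t)}\Big(\frac{\xi-\xi_i}{\rho_i}\cdot\big(b[\zeta](\xi)-b[\zeta'](\xi_i)\big)-\ell\rho_i\Big)
\le\ell\, e^{\ell(\tau-t)}D(t).
\]
Both bounds also hold for $\psi$, because its differential is the convex combination of those of the $g_i$ with weights $e^{-g_i/\eps}/\sum_je^{-g_j/\eps}$. By \eqref{ends} and \eqref{chain}, it follows that
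\[
\langle\varphi,\mu(\tau)\rangle\le\langle\psi(\tau,\cdot),\mu(\tau)\rangle
\le\langle\psi(0,\cdot),\mu(0)\rangle+\ell\int_0^\tau e^{\ell(\tau-t)}D(t)\,dt .
\]
As $\psi(0,\cdot)$ is $e^{\ell\tau}$-Lipschitz, the definition of $\WW$ and \eqref{ends} yield
\begin{align*}
\langle\psi(0,\cdot),\mu(0)\rangle
&\le e^{\ell\tau}\WW(\mu(0),\mu'(0))+\frac1N\sum_{i=1}^N\psi(0,\xi_i(0))\\
&\le e^{\ell\tau}\WW(\mu(0),\mu'(0))+\langle\varphi,\mu'(\tau)\rangle+\eps\,(e^{\ell\tau}+\log N).
\end{align*}
We combine the last two displays, let $\eps\to0$, and take the supremum over $\varphi$:
\begin{equation}\label{followers}
\WW(\mu(\tau),\mu'(\tau))\le e^{\ell\tau}\WW(\mu(0),\mu'(0))+\ell\int_0^\tau e^{\ell(\tau-t)}D(t)\,dt .
\end{equation}
For the leaders, subtracting the two copies of \eqref{lead} and using \eqref{lip} gives
\begin{equation}\label{leaders}
\frac1m\sum_{k=1}^m|\eta_k(\tau)-\eta_k'(\tau)|\le\frac1m\sum_{k=1}^m|\eta_k(0)-\eta_k'(0)|+\|u-u'\|_*+2\ell\int_0^\tau D(t)\,dt .
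\end{equation}
The sum of \eqref{followers} and \eqref{leaders} implies
\[
e^{-\ell\tau}D(\tau)\le D(0)+\|u-u'\|_*+3\ell\int_0^\tau e^{-\ell t}D(t)\,dt,
\]
and Gronwall's lemma, applied to $e^{-\ell t}D(t)$, finishes the proof.
\end{proof}

From now on we fix a datum $(\eta^0,\mu^0)\in\XX_R$ and empirical measures $\mu_N^0$, each made of $N$ points of $B_R$, such that
\[
\delta_N:=\WW(\mu_N^0,\mu^0)\to0 .
\]
Every datum with $\mu^0$ compactly supported belongs to some $\XX_R$, and such a sequence exists by (A2). We denote by $\zeta_N^u$ the particle solution with datum $(\eta^0,\mu_N^0)$ and control $u$, and we put $K=e^{4\ell(R_T)T}$. This constant depends only on $H$, $R$, $U$ and $T$.

\begin{theorem}\label{t:mf}
Assume {\rm(H)}. For every $u\in X$, system \eqref{pde} has exactly one solution $\zeta^u$ with the datum $(\eta^0,\mu^0)\in\XX_R$. It takes values in $\XX_{R_T}$, and
\begin{equation}\label{rate}
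\max_{0\le t\le T}\DD\big(\zeta^u(t),\zeta_N^{u'}(t)\big)\le K\big(\delta_N+\|u-u'\|_*\big)\qquad\text{for all }u,u'\in X\text{ and all }N.
\end{equation}
In particular, if $u_N\rightharpoonup u$ in $X$, then $\zeta_N^{u_N}\to\zeta^u$ in $C([0,T],\XX)$.
\end{theorem}

\begin{proof}
By Propositions \ref{p:ode} and \ref{p:key}, the curves $\zeta_N^u$ take values in the compact set $\XX_{R_T}$ and satisfy $\DD(\zeta_N^u(t),\zeta_{N'}^u(t))\le K(\delta_N+\delta_{N'})$. They therefore converge uniformly to a continuous curve $\zeta^u$ in $\XX_{R_T}$ starting at $(\eta^0,\mu^0)$. In \eqref{lead} and \eqref{weak}, written for $\zeta_N^u$, the integrands are uniformly bounded by \eqref{growth}, and for each $s$ they converge to those for $\zeta^u$ by \eqref{lip} and (A2). Hence $\zeta^u$ is a solution.

Any solution with the same datum and control takes values in some $\XX_r$ with $r\ge R_T$. By Proposition \ref{p:key} it is the limit of $\zeta_N^u$, so it equals $\zeta^u$. Finally, \eqref{rate} is Proposition \ref{p:key} with $r=R_T$, and the last assertion follows from \eqref{prim}.
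\end{proof}

\section{The optimal control problem with finitely many followers}

The running cost is subject to the following condition.
\begin{itemize}
\item[(L)] The function $L\colon\XX\to[0,\infty)$ is continuous.
\end{itemize}
Let $\omega$ be its modulus of continuity on the compact set $\XX_{R_T}$, so that $\omega$ is nondecreasing and $\omega(s)\to0$ as $s\to0$. The cost \eqref{FN} is $F_N(u)=J_N(u)+\|u\|_1$, where
\[
J_N(u)=\int_0^TL(\zeta_N^u(t))\,dt,\qquad \|u\|_1=\frac1m\sum_{k=1}^m\int_0^T|u_k(t)|\,dt .
\]
The next statement serves only for Corollary \ref{c:min} and plays no role in the $\Gamma$-limit.

\begin{theorem}\label{t:fin}
Assume {\rm(H)} and {\rm(L)}, and let the compact set $\U$ be convex. Then each $F_N$ attains its minimum on $X$.
\end{theorem}

\begin{proof}
Proposition \ref{p:key} gives $|J_N(u)-J_N(u')|\le T\omega(K\|u-u'\|_*)$. By \eqref{prim} and (A3), $F_N$ is thus weakly sequentially lower semicontinuous on the weakly sequentially compact set $X$.
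\end{proof}

\begin{remark}\label{r:convex}
Compactness of $\U$ alone is not enough. Take $d=m=1$, $H=0$, $\U=\{-1,1\}$, $w_1(0)=0$ and $L=|w_1|$. Both \eqref{FN} and \eqref{F} then equal
\[
T+\int_0^T\Big|\int_0^tu(s)\,ds\Big|\,dt .
\]
Rapidly alternating controls show that the infimum is $T$. It is not attained, since a minimizer would have to vanish almost everywhere.
\end{remark}

\section{The $\Gamma$-limit and the mean-field optimal control problem}

The weak topology of $L^1$ is metrizable on $X$, so $\Gamma$-convergence is expressed by sequences, as in \cite{FPR}; see \cite[Proposition 8.1]{DM}.

\begin{definition}
The functionals $F_N$ \emph{$\Gamma$-converge} to $F$ on $X$ if, for every $u\in X$,
\begin{enumerate}
\item $F(u)\le\liminf_NF_N(u_N)$ for every sequence $u_N\rightharpoonup u$ in $X$;
\item $F(u)\ge\limsup_NF_N(u_N)$ for some sequence $u_N\rightharpoonup u$ in $X$.
\end{enumerate}
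\end{definition}

By Theorem \ref{t:mf} the cost \eqref{F} is well defined: $F(u)=J(u)+\|u\|_1$, with $J(u)=\int_0^TL(\zeta^u(t))\,dt$. We can now prove the main result.

\begin{theorem}\label{t:gamma}
Assume {\rm(H)} and {\rm(L)}, and let $\U$ be nonempty and compact. Let $(\eta^0,\mu^0)\in\XX_R$, and let $\mu_N^0$ be $N$-point empirical measures on $B_R$ with $\delta_N=\WW(\mu_N^0,\mu^0)\to0$. Then $F_N$ $\Gamma$-converges to $F$ on $X=L^1([0,T],\U)$ with its weak topology. Moreover,
\begin{equation}\label{unif}
\sup_{u\in X}|F_N(u)-F(u)|\le T\,\omega(K\delta_N)\longrightarrow0 .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{rate}, for all $u,u'\in X$,
\begin{equation}\label{J}
|J_N(u')-J(u)|\le T\,\omega\big(K(\delta_N+\|u-u'\|_*)\big).
\end{equation}
The choice $u'=u$ gives \eqref{unif}, and hence condition 2 with the constant sequence $u_N=u$. If $u_N\rightharpoonup u$, then $J_N(u_N)\to J(u)$ by \eqref{J} and \eqref{prim}, while $\|u\|_1\le\liminf_N\|u_N\|_1$ by (A3). This proves condition 1.
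\end{proof}

\begin{corollary}\label{c:min}
Under the hypotheses of Theorem \ref{t:gamma}, $\inf_XF_N\to\inf_XF$. If $\U$ is also convex, then $F$ attains its minimum on $X$. More precisely, every sequence of minimizers $u_N^*$ of $F_N$ then has a weakly convergent subsequence, and the limit of any such subsequence minimizes $F$.
\end{corollary}

\begin{proof}
The first claim follows from \eqref{unif}. For convex $\U$, minimizers $u_N^*$ exist by Theorem \ref{t:fin}. By (A3) they have weakly convergent subsequences, whose limits lie in $X$. If $u_{N_j}^*\rightharpoonup u^*$, the proof of condition 1 applies along the subsequence, and for every $u\in X$
\[
F(u^*)\le\liminf_jF_{N_j}(u_{N_j}^*)\le\lim_jF_{N_j}(u)=F(u).\qedhere
\]
\end{proof}

\section{Appendix}

Beyond calculus and elementary integration theory, the proofs rely on the following standard facts.

\begin{itemize}
\item[(A1)] \emph{Ordinary differential equations} \cite[Chapters II and III]{Ha}. Let $f\colon[0,T]\times\R^n\to\R^n$ be continuous, and locally Lipschitz in its second variable uniformly in the first. Then $\dot z=f(t,z)$, $z(0)=z^0$ has a unique maximal solution. It is $C^1$, and it is defined on all of $[0,T]$ if it is bounded. Gronwall's lemma states that a continuous function $h\ge0$ with $h(t)\le a+c\int_0^th(s)\,ds$ for all $t$, where $a,c\ge0$, satisfies $h(t)\le ae^{ct}$.

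\item[(A2)] \emph{Probability measures on a ball} \cite[Chapter 6]{Vi}. The probability measures on $B_r$ form a compact metric space under $\WW$, in which convergence is weak convergence of measures. Consequently $\langle f_n,\mu_n\rangle\to\langle f,\mu\rangle$ whenever $\mu_n\to\mu$ in this space and $f_n\to f$ in $C(B_r)$. Each such $\mu$ is a limit of $N$-point empirical measures on $B_r$. Indeed, moving its mass to a finite $\delta$-net changes it by at most $\delta$ in $\WW$, and rounding the weights to multiples of $1/N$ with sum one changes it by $O(1/N)$ for a fixed net.

\item[(A3)] \emph{Weak convergence} \cite[Chapter 3]{Br}. The norm of a Banach space is weakly lower semicontinuous. A bounded, closed, convex subset of a Hilbert space is weakly sequentially compact. If $\U$ is compact and convex, the latter applies to $X\subset L^2$. Since weak convergence in $L^2(0,T)$ implies weak convergence in $L^1(0,T)$, the set $X$ is then weakly sequentially compact in $L^1$.
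\end{itemize}

\begin{thebibliography}{99}

\bibitem{AGS} L.~Ambrosio, N.~Gigli, and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, second edition, 2008.

\bibitem{BH} W.~Braun and K.~Hepp. The Vlasov dynamics and its fluctuations in the $1/N$ limit of interacting classical particles. \emph{Comm. Math. Phys.}, 56:101--113, 1977.

\bibitem{Br} H.~Brezis. \emph{Functional Analysis, Sobolev Spaces and Partial Differential Equations}. Springer, 2011.

\bibitem{BPTT} M.~Burger, R.~Pinnau, C.~Totzeck, and O.~Tse. Mean-field optimal control and optimality conditions in the space of probability measures. \emph{SIAM J. Control Optim.}, 59:977--1006, 2021. Cited with the numbering of arXiv:1902.05339.

\bibitem{CFPT} M.~Caponigro, M.~Fornasier, B.~Piccoli, and E.~Tr\'elat. Sparse stabilization and optimal control of the Cucker--Smale model. \emph{Math. Control Relat. Fields}, 3:447--466, 2013.

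\bibitem{CLOS} G.~Cavagnari, S.~Lisini, C.~Orrieri, and G.~Savar\'e. Lagrangian, Eulerian and Kantorovich formulations of multi-agent optimal control problems: equivalence and Gamma-convergence. \emph{J. Differential Equations}, 322:268--364, 2022. arXiv:2011.07117.

\bibitem{CDFM} M.~Coghi, J.-D.~Deuschel, P.~Friz, and M.~Maurelli. Pathwise McKean--Vlasov theory with additive noise. \emph{Ann. Appl. Probab.}, 30:2355--2392, 2020. arXiv:1812.11773.

\bibitem{CS} F.~Cucker and S.~Smale. Emergent behavior in flocks. \emph{IEEE Trans. Automat. Control}, 52:852--862, 2007.

\bibitem{DM} G.~Dal Maso. \emph{An Introduction to $\Gamma$-Convergence}. Birkh\"auser, 1993.

\bibitem{Do} R.~L.~Dobrushin. Vlasov equations. \emph{Funct. Anal. Appl.}, 13:115--123, 1979.

\bibitem{FPR} M.~Fornasier, B.~Piccoli, and F.~Rossi. Mean-field sparse optimal control. \emph{Phil. Trans. R. Soc. A}, 372:20130400, 2014. Statements and numbering refer to arXiv:1402.5657.

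\bibitem{FS} M.~Fornasier and F.~Solombrino. Mean-field optimal control. \emph{ESAIM Control Optim. Calc. Var.}, 20:1123--1152, 2014.

\bibitem{Go} F.~Golse. On the dynamics of large particle systems in the mean field limit. Lecture notes, arXiv:1301.5494, 2013.

\bibitem{Ha} P.~Hartman. \emph{Ordinary Differential Equations}. SIAM, second edition, 2002.

\bibitem{Ku} K.~Kuwada. Duality on gradient estimates and Wasserstein controls. \emph{J. Funct. Anal.}, 258:3758--3774, 2010.

\bibitem{McS} E.~J.~McShane. Extension of range of functions. \emph{Bull. Amer. Math. Soc.}, 40:837--842, 1934.

\bibitem{NPS} L.~Natile, M.~A.~Peletier, and G.~Savar\'e. Contraction of general transportation costs along solutions to Fokker--Planck equations with monotone drifts. \emph{J. Math. Pures Appl.}, 95:18--35, 2011. arXiv:1002.0088.

\bibitem{PC} G.~Peyr\'e and M.~Cuturi. Computational optimal transport. \emph{Found. Trends Mach. Learn.}, 11:355--607, 2019.

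\bibitem{SDL} E.~Sartor, F.~D\"orfler, and N.~Lanzetti. Sparse optimal control of non-local continuity equations in the Wasserstein space. Preprint, arXiv:2603.00373, 2026.

\bibitem{Vi} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\end{thebibliography}

\end{document}
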